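# When Must a Sketch Exist? An Answer for Semilinear Classes over Monadic Planning Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy sketches split the instances of a planning domain into subproblems of low width. They are written or learned one domain at a time, without knowing beforehand that a suitable sketch exists. We give an existence guarantee for *monadic* STRIPS domains, where no atom relates two non-constant objects, and *semilinear* classes of instances, where the numbers of objects of each type obey linear and modular constraints. Such a class has a well-formed sketch of bounded width if and only if all its instances are solvable. This is decidable, and the sketch can be computed. It has one rule, width 0, and two linear-time features definable in Presburger arithmetic over object counts. Its plans are optimal up to a factor that depends on the class. Moreover, for every such class, solvable or not, and every $\varepsilon>0$, some sketch of this form finds $(1+\varepsilon)$-optimal plans for a $1-\varepsilon$ fraction of the solvable instances, counted up to renaming. We also prove limits. The description logic features of earlier sketches do not suffice, the exceptional instances cannot always be removed with features that are piecewise polynomial in the counts, and it is undecidable whether a *given* sketch has bounded width on such a class.

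## 1 Introduction

A few rules that say how some state features should change can be enough to solve a planning domain in polynomial time. Bonet and Geffner (2021) call such rule sets **policy sketches**, and Drexler, Seipp, and Geffner (2021), DSG from now on, write them by hand for seven benchmark domains. DSG make two choices along the way. They require features to be computable in at most quadratic time, since the optimal cost $V^*$ would otherwise yield a trivial sketch. They also measure width only in the states that the sketch itself reaches, so that a sketch can rely on how the instances were generated.

In this work, we ask whether the search for a sketch is bound to succeed under these two choices. *If a generator produces only solvable instances, must there be a sketch with cheap features? And how much plan quality is lost by forbidding $V^*$?*

In general there need be no sketch, because plans can be exponentially long. Several of the DSG domains, however, have a special form. In Childsnack, once the trays and tables are fixed, an instance is described by the number of children, breads, and other objects of each kind. We call such domains **monadic**, and we consider **semilinear** classes, which are given by linear and modular constraints on these numbers. Monadic domains can have intricate dead ends: whether a state is solvable can depend on an inequality such as $n<2^m$. The cost $V^*$ can be found by a search over the object counts, but the exponent of that search grows with the number of object types.

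For semilinear classes over monadic domains, we answer both questions.

- **A sketch exists whenever all instances are solvable** (Theorem 9). It can be computed, and its plans are within a class-dependent factor of optimal. Its only rule is the one DSG use for Floortile. Its two features are definable in Presburger arithmetic over the counts and take linear time.
- **Forbidding $V^*$ costs arbitrarily little on most instances** (Theorem 11). For every $\varepsilon>0$, a sketch of the same form is $(1+\varepsilon)$-optimal on a $1-\varepsilon$ fraction of the solvable instances below any size bound, counted up to renaming. Here the class may contain unsolvable instances.
- **The features and the exceptions are needed** (Theorems 13 and 14). The first result fails for the feature grammar of DSG. The second fails if no exceptional instances are allowed, even with any bounded width and any features that are piecewise polynomial in the counts.
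- **Checking a sketch is harder than finding one** (Theorem 15). It is undecidable whether the plain goal counter has bounded width on a solvable class of this kind.

The first result rests on the flatness theorem of Leroux (2013) for Petri nets. The second also needs a counting argument over pairs of instances and cost budgets.

We begin by reviewing width and sketches and by defining monadic domains. We then construct the sketches, present three domains that mark the limits, and close with related work and open questions.

## 2 Planning, Width, and Sketches

A planning problem $P$ consists of a domain and an instance. The domain has predicates, constants, and STRIPS action schemas, whose preconditions may use negation and equality. The instance adds *objects*, an initial state, and a set of goal literals. We reserve the word object for non-constants. The length of a shortest plan from state $s$ is $V^*(s)$.

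**Definition 1 (Width; Lipovetzky and Geffner 2012).** A chain $t_0,\dots,t_m$ of sets of literals is *admissible* for $P$ if

1. $t_0$ holds initially,
2. for $i<m$, each optimal plan for $t_i$ extends by one action to an optimal plan for $t_{i+1}$, and
3. each optimal plan for $t_m$ is an optimal plan for $P$.

The **width** of $P$ is the least $k$ for which some admissible chain has $|t_i|\le k$ for all $i$.

Problems solvable in at most one step have width 0. As in Bonet and Geffner (2024), unsolvable problems have width $\infty$.

A **feature** maps states to truth values or natural numbers. It is *linear* if its evaluation time and its number of values are linear in the number of atoms. A **sketch** $R$ is a finite set of rules $C\mapsto E$ over finitely many features. Conditions in $C$ have the form $p$, $\neg p$, $n=0$, or $n>0$. Effects in $E$ have the form $p$, $\neg p$, $p?$, $n{\downarrow}$, $n{\uparrow}$, or $n?$, where "?" permits any change. A pair of states $(s,s')$ *satisfies* the rule if $C$ holds in $s$, the features in $E$ change as stated, and all other features keep their values.

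A sketch is **well-formed** if it is terminating and the truth values of the conditions $p$ and $n=0$ determine whether a state is a goal. We need only two facts about termination. A single rule that decreases a numerical feature is terminating. A terminating sketch admits no cycle of states, not even a self-loop, in which every consecutive pair satisfies a rule.

The **subgoal states** $G_r(s)$ of a rule $r$ are the states $s'$ reachable from $s$ such that $(s,s')$ satisfies $r$. The subproblem $P[s]$ asks for a path from $s$ to a goal state or to a subgoal state of any rule.

**Definition 2 (Sketch width; DSG).** The initial state is *$R$-reachable*. If $s$ is $R$-reachable and $r\in R$, then so are the states of $G_r(s)$ closest to $s$. The **width of $R$** on a class $\mathcal Q$ is the supremum of the widths of $P[s]$ over all $P\in\mathcal Q$ and all $R$-reachable states $s$ of $P$.

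The algorithm $\mathrm{SIW}_R$ repeatedly follows an optimal plan for the current subproblem. We call any plan obtained in this way an **$R$-plan**, however ties are broken.

**Lemma 3.** *If $R$ is well-formed and has bounded width on $\mathcal Q$, then on each $P\in\mathcal Q$ this process reaches a goal, however ties are broken.*

*Proof.* In an $R$-reachable state $s$, the subproblem $P[s]$ is solvable, and each optimal plan for it ends in a goal or in an $R$-reachable state. By termination, no subgoal state repeats, and there are finitely many states. ∎

## 3 Monadic Domains and Counting Features

**Definition 4 (Monadic domain).** A domain is **monadic** if each predicate has at most one argument position in which objects may occur. The other positions hold constants.

Five of the DSG domains become monadic when their infrastructure is declared constant:

| Domain | Constants | Objects |
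|---|---|---|
| Childsnack | trays, places | children, breads, contents, sandwiches |
| Barman | beverages, dispensers, shaker, hands, levels | shots |
| TPP | map, trucks, quantity levels | goods |
| Driverlog | map, trucks, drivers | packages |
| Grid | cells, shapes | keys |

Our sketches depend on the constants, so they do not replace those of DSG, which handle varying maps.

The **type** of an object in a state records, with the name of the object removed, the true atoms and the goal literals that mention it. The *global type* records the same for the atoms that mention no object. Let $d$ be the total number of types of both kinds. The **count vector** $x\in\mathbb N^d$ of a state lists the number of objects of each type, with a 1 for the current global type and a 0 for the other global types. It determines the state and the goal up to renaming, so we may write $V^*(x)$. We write $|x|$ for the sum of the entries.

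Take an action schema and fix its constant arguments, the equalities among its object arguments, their types, and the global type. These data determine whether the action applies and which types it produces. If it applies, we obtain a **move** $(u,u')$, where $u$ and $u'$ count the types involved before and after. The move is applicable in $x$ if $x\ge u$, and it leads to $x-u+u'$. There are finitely many moves, so they form a Petri net. This is the usual counter abstraction (German and Sistla 1992; Fuentetaja and de la Rosa 2016).

Every action sequence yields a word of moves, and every applicable word comes from an action sequence. Words are **monotone**: a word that leads from $x$ to $y$ also leads from $x+z$ to $y+z$, for all $z\in\mathbb N^d$.

Let $g(x)$ be the sum of the entries of $x$ whose types violate one of their goal literals. The function $g$ is linear, and the goal states are those with $g(x)=0$. If schemas have at most $a$ arguments, a move lowers $g$ by at most $a+1$. Hence

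$$V^*(x)\ \ge\ g(x)/(a+1). \tag{1}$$

A set of vectors is **semilinear** if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_j$. These are exactly the sets definable in Presburger arithmetic, the decidable first-order theory of $(\mathbb N,+)$ (Ginsburg and Spanier 1966). By quantifier elimination, they are also the Boolean combinations of linear inequalities and congruences.

**Definition 5 (Semilinear class).** A class $\mathcal Q$ over a monadic domain is **semilinear** if it consists of all instances whose initial count vector lies in a given semilinear set $X$ of count vectors.

For example, a Childsnack generator may promise a bread, a content, and a sandwich object for every child, with enough gluten-free breads and contents for the allergic children. These are linear inequalities.

We consider three kinds of features, all functions of the count vector. **Grammar features** are those of the description logic grammar in the appendix of DSG. **Presburger features** are those with a semilinear graph. **Piecewise polynomial features** are given by a polynomial on each cell of a finite partition of $\mathbb N^d$ into semilinear sets. Here truth values count as 0 and 1, and a cell may carry the constant $\infty$.

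A function with a semilinear graph is affine on each cell of such a partition. A Presburger feature is therefore piecewise polynomial and bounded by $O(|x|)$. It is also *linear* in the sense of Section 2, since it can be evaluated by one pass over the atoms and a fixed number of arithmetic operations. Grammar features are covered by the following lemma, proved in Appendix B.

**Lemma 6.** *Over a monadic domain, every grammar feature is piecewise polynomial, on cells determined by the entrywise minimum $\min(x,3)$.*

## 4 Sketches for Semilinear Classes

### 4.1 Tools from Petri Nets

A **monoid** is a subset of $\mathbb N^e$ that contains 0 and is closed under addition. It need not be finitely generated. For a finite set of moves on $\mathbb N^e$ and a set $G\subseteq\mathbb N^e$, let $\mathrm{Pre}(G)$ be the set of vectors from which some word leads into $G$.

**Theorem 7 (Leroux 2013).** *Fix a finite set of moves, and let $G$ and $S$ be semilinear.*

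*(a) The set $S\cap\mathrm{Pre}(G)$ is a finite union of sets $b+M$, where $b\in\mathbb N^e$ and $M$ is a monoid.*

*(b) If $S\subseteq\mathrm{Pre}(G)$, there are words $\sigma_1,\dots,\sigma_m$ such that every $x\in S$ is led into $G$ by a word of $\sigma_1^*\cdots\sigma_m^*$.*

Part (a) is a weak form of Leroux's Theorem IX.1, restated as Theorem 4.4 by Guttenberg, Raskin, and Esparza (2023). Part (b) is his flatness theorem for semilinear subsets of reachability sets. It does not require $\mathrm{Pre}(G)$ to be semilinear.

Leroux states both parts for the set reachable from one vector in a vector addition system. To obtain the form above, reverse the moves and precede them by a phase that generates an arbitrary element of $G$. Split each move into a subtraction and an addition, and keep the control state in extra coordinates. Then erase the auxiliary transitions from the resulting words and reverse them.

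### 4.2 The Loop Sketch

Theorem 7(b) gives a sequence of loops. It does not say which loop to run in a given state or when to leave it, and a sketch has no memory for this. We let the features recover that information.

Given words $\sigma_1,\dots,\sigma_m$, let $B$ be the set of all *suffixes* of words in $\sigma_1^*\cdots\sigma_m^*$. We use the features $\Phi=\{v,h\}$. The Boolean feature $v$ is true if some word of $B$ leads from the current count vector to a goal. The numerical feature $h$ is the length of a shortest such word, and it is 1 if there is none. The **loop sketch** has the single rule

$$r=\{v,\ h>0\}\mapsto\{h{\downarrow}\}.$$

The rule asks to lower $h$ while keeping $v$ true.

**Theorem 8.** *Over a monadic domain, every loop sketch $R$ is well-formed and has Presburger features, whose formulas can be computed from the words. It has width 0 on the instances whose initial state $s_0$ satisfies $v$, and their $R$-plans have at most $h(s_0)$ steps.*

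*Proof.* The empty word is in $B$, so $h=0$ holds exactly in the goal states. The sketch terminates because its only rule decreases $h$.

Next, we define the features. A word $\sigma$ has an effect $\Delta(\sigma)$ and a least vector $\mathrm{need}(\sigma)$ in which it is applicable. For $j\ge1$, the word $\sigma^j$ is applicable in $x$ iff

$$x\ge\mathrm{need}(\sigma)\quad\text{and}\quad x+(j-1)\Delta(\sigma)\ge\mathrm{need}(\sigma),$$

because the other iterations start on the segment between these two vectors. The language $B$ is the union of the finitely many languages $\tau\sigma_i^*\cdots\sigma_m^*$, with $\tau$ a suffix of $\sigma_i$. The statement that $\tau\sigma_i^{j_i}\cdots\sigma_m^{j_m}$ has length $L$ and leads from $x$ to a goal is thus a Presburger formula in $x,L,j_i,\dots,j_m$. Quantifying the exponents and minimizing $L$ defines $v$ and $h$.

Last, we bound the width. The rule does not allow $v$ to change, so $v$ holds in every $R$-reachable state $s$. If $s$ is not a goal, take a shortest word of $B$ that leads to a goal and apply its first move. The rest of the word is in $B$. The successor therefore satisfies $v$ and has a smaller value of $h$, so $P[s]$ is solved in one step. Every step of an $R$-plan lowers $h$, which bounds its length. ∎

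### 4.3 Solvable Classes

**Theorem 9.** *For a semilinear class $\mathcal Q$ over a monadic domain, the following are equivalent:*

1. *every instance in $\mathcal Q$ is solvable;*
2. *some well-formed sketch has bounded width on $\mathcal Q$;*
3. *some loop sketch has width 0 on $\mathcal Q$.*

*Given the domain and a formula for $X$, one can decide whether these conditions hold. If they do, one can compute a loop sketch $R$ of width 0 whose $R$-plans are at most $\kappa$ times longer than optimal, for a constant $\kappa$ that depends on $\mathcal Q$.*

*Proof.* Condition 3 implies 2 by Theorem 8, and 2 implies 1 by Lemma 3. Assume 1, and apply Theorem 7(b) with $S=X$ and $G=\{x: g(x)=0\}$. For the resulting words, $v$ holds on all of $X$. Theorem 8 gives 3.

For the algorithm, we run two searches in parallel, as in Leroux's inclusion test. One enumerates $X$ and checks each vector for solvability, which is a finite problem. The other enumerates lists of words and decides the Presburger sentence $\forall x\,(x\in X\to v(x))$. Either the first search finds an unsolvable instance or the second finds a sketch.

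We now bound the plan length for any loop sketch in which $v$ holds on $X$. Let $x=b+\sum_i\lambda_ip_i$ lie in one of the finitely many components of $X$, and assume $g(x)\ge1$, as otherwise the plan is empty. Let $z$ be the sum of the terms $\lambda_ip_i$ with $g(p_i)=0$, and put $x'=x-z\in X$. By monotonicity and $g(z)=0$, a word that leads from $x'$ to a goal does so from $x$ too. Hence $h(x)\le h(x')=O(|x'|)$. The coefficients $\lambda_i$ that remain in $x'$ sum to at most $g(x)$, so

$$|x'|\le|b|+g(x)\max_i|p_i|=O(g(x)).$$

By (1), $h(x)=O(V^*(x))$. ∎

Thus any hierarchical task network, temporal formula, or program that solves such a class can be replaced by a sketch with linear features.

The theorem fails with binary predicates. Let an agent first stack $n$ identical discs on a peg, recording their order in a binary predicate, and then move the tower to another peg under the rules of Hanoi for that order. All instances are solvable, but they need at least $2^n-1$ steps. Well-formed sketches of bounded width with linear features yield plans of polynomial length (Bonet and Geffner 2021).

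### 4.4 Near-Optimal Plans

The constant $\kappa$ can be large, and Theorem 9 gives nothing for a generator that sometimes produces unsolvable instances. We remove both drawbacks at the price of a small fraction of the instances.

For a set $A$ of vectors, let $A_{\le n}=\{x\in A:|x|\le n\}$. The *rank* of a monoid is the dimension of its linear span. The next lemma is proved in Appendix A.

**Lemma 10.** *Let $M$ be a monoid of rank $\rho$, and let $\delta>0$.*

*(i) $|M_{\le n}|=\Theta(n^\rho)$.*

*(ii) Some finitely generated submonoid misses at most $\delta n^\rho$ elements of $M_{\le n}$, for all large $n$.*

*(iii) Let $g$ be a linear function with nonnegative coefficients that is not identically zero on $M$. There is a $\gamma>0$ such that at most $\delta n^\rho$ elements of $M_{\le n}$ have $g(x)\le\gamma n$, for all large $n$.*

**Theorem 11.** *Let $\mathcal Q$ be a semilinear class over a monadic domain, let $Y\subseteq X$ be the set of count vectors of its solvable instances, and let $\varepsilon>0$. There is a loop sketch $R$ such that, for every $n$, at least $(1-\varepsilon)|Y_{\le n}|$ vectors $x\in Y_{\le n}$ satisfy*

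$$v(x)\quad\text{and}\quad h(x)\le(1+\varepsilon)V^*(x).$$

*On these instances, $R$ has width 0 and all $R$-plans are $(1+\varepsilon)$-optimal. If $Y=X$, the sketch can also be chosen to have width 0 and a constant approximation factor on all of $\mathcal Q$.*

The idea is to approximate the set of pairs that consist of an instance and a sufficient budget. An instance on which the approximation overestimates the cost accounts for many missing pairs, so there are few such instances.

*Proof.* Add a budget coordinate that every move decrements. In the extended net, with $G=\{x:g(x)=0\}$, the set

$$Z=\{(x,L): x\in X,\ V^*(x)\le L\}$$

equals $(X\times\mathbb N)\cap\mathrm{Pre}(G\times\mathbb N)$.

For a semilinear $S\subseteq Z$, let $V_S(x)$ be the least $L$ with $(x,L)\in S$, or $\infty$ if there is none. Apply Theorem 7(b) to $S$ in the extended net. A word applicable in $(x,L)$ has at most $L$ moves. The resulting loop sketch therefore satisfies $v(x)$ and $h(x)\le V_S(x)$ whenever $V_S(x)$ is finite. Call $x\in Y$ *bad* if $V_S(x)>(1+\varepsilon)V^*(x)$. It suffices to find an $S$ with at most $\varepsilon|Y_{\le n}|$ bad vectors in each $Y_{\le n}$. Enlarging $S$ never makes a vector bad.

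We may assume that $Y$ is nonempty. By Theorem 7(a), $Z$ is a finite union of sets $b_i+M_i$. Let $\pi$ drop the budget, so that $Y=\bigcup_i(\pi b_i+\pi M_i)$. Let $\rho$ be the largest rank of the monoids $\pi M_i$. Then each $M_i$ has rank at most $\rho+1$, and $|Y_{\le n}|=\Theta(n^\rho)$ by Lemma 10(i). Fix $\delta>0$ with $3\delta n^\rho\le\varepsilon|Y_{\le n}|$ for large $n$. All counts below are for large $n$.

*First, we treat vectors with few open goals.* Let $g_0=\max_i g(\pi b_i)$ and $S_0=\{(x,L)\in Z: g(x)\le g_0\}$. This set is semilinear. Indeed, there are finitely many choices for the entries that $g$ counts. For each choice, membership in $\mathrm{Pre}(G\times\mathbb N)$ is upward closed in the other entries and in $L$, by monotonicity. Upward closed sets are semilinear by Dickson's lemma, and intersection with $X\times\mathbb N$ preserves this. If $S\supseteq S_0$, no vector with $g(x)\le g_0$ is bad.

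A vector $x\in Y$ with $g(x)>g_0$ lies in a set $\pi b_i+\pi M_i$ for which $g$ is not identically zero on $\pi M_i$. By Lemma 10(iii), there is a $\gamma>0$ such that at most $\delta n^\rho$ vectors of $Y_{\le n}$ have $g_0<g(x)\le\gamma n$. Put $\eta=\varepsilon\gamma/(a+1)$. By (1),

$$g(x)>\gamma n\quad\text{implies}\quad\varepsilon V^*(x)\ge\eta n. \tag{2}$$

*Second, we bound the optimal cost of most vectors.* Lemma 10(ii), applied to the $\pi M_i$, gives a semilinear $Y'\subseteq Y$ that misses at most $\delta n^\rho$ vectors of $Y_{\le n}$. By Theorem 7(b), some loop sketch has $v$ true on $Y'$. Its feature $h$ is $O(|x|)$ and bounds $V^*$ there. So there is a constant $c$ with $V^*(x)\le cn$ on $Y'_{\le n}$.

*Third, we count missing pairs.* Lemma 10(ii), applied to the $M_i$ with a small enough parameter, gives a semilinear $S_1\subseteq Z$ that misses at most $\delta\eta n^{\rho+1}$ elements of $Z_{\le(1+c+\eta)n}$. Let $S=S_0\cup S_1$. Suppose that $x\in Y'_{\le n}$ is bad and has $g(x)>\gamma n$. By (2), none of the pairs

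$$(x,L)\quad\text{with}\quad V^*(x)\le L\le V^*(x)+\eta n$$

is in $S$. There are more than $\eta n$ of them, and all lie in $Z_{\le(1+c+\eta)n}$. Different vectors $x$ give different pairs, so there are at most $\delta n^\rho$ such vectors.

Every bad vector of $Y_{\le n}$ has been counted in one of the three steps. Hence there are at most $3\delta n^\rho\le\varepsilon|Y_{\le n}|$ of them for all $n$ above some $n_0$. Adding to $S$ the finitely many pairs $(x,V^*(x))$ with $x\in Y_{\le n_0}$ gives the bound for every $n$.

If $Y=X$, append the words from the proof of Theorem 9 to the list. This enlarges $B$, so the bounds just proved remain valid. Now $v$ holds on $X$, and the last part of that proof gives the constant factor. ∎

## 5 Domains That Limit Sketches

### 5.1 Proving That No Sketch Exists

To rule out all sketches of bounded width, we find two instances that need different first moves and that the sketch cannot tell apart.

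**Lemma 12.** *Let $R$ be a well-formed sketch with piecewise polynomial features and bounded width on any class $\mathcal Q$ over a monadic domain. There are integers $\ell,\mu\ge1$ and a finite set $F$ of polynomials with the following property. Suppose that two instances in $\mathcal Q$ have optimal costs above $\ell$, and that their count vectors agree modulo $\mu$ and give the same sign to each polynomial in $F$. Then they have $R$-plans that begin with the same move. For grammar features, one can take $\mu=1$.*

*Proof.* Let $k$ bound the width. We first bound the length of optimal plans for sets of at most $k$ literals. Fix such a set up to renaming, the types of the objects it mentions, and the global type. There are finitely many choices. For each, consider the count vectors of the remaining objects from which the set can be achieved. By Dickson's lemma, finitely many of them are minimal, and a plan for a minimal vector works for all larger ones. So one bound $\ell\ge1$ covers every achievable set in every state. By Definition 1, every subproblem of width at most $k$ has a plan of length at most $\ell$.

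For a rule $r$ and a word $\sigma$ of length at most $\ell$, consider the condition that $\sigma$ is applicable in $x$ and that $(x,x+\Delta(\sigma))$ satisfies $r$. This is a Boolean combination of polynomial inequalities and linear congruences in $x$. Let $F$ collect the polynomials from these finitely many conditions, and let $\mu$ be a common multiple of the moduli. For grammar features no congruences occur, by Lemma 6.

In the two instances, the same words of length at most $\ell$ lead to subgoal states. There is at least one such word, since the initial subproblem has a plan of length at most $\ell$ and no goal is that close. A shortest one is nonempty by termination, and it solves both initial subproblems optimally. By Lemma 3, it extends to an $R$-plan in both instances. ∎

### 5.2 Pairs

In the Pairs domain, $n\ge1$ identical objects must all be finished. The first action is either *even*, which finishes nothing, or *odd*, which finishes one object. Afterwards, the only action is *pair*, which finishes two distinct unfinished objects.

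The three one-move words *even*, *odd*, *pair* give a loop sketch of width 0 for this class. After the first action, its feature $v$ says that the number of unfinished objects is even.

**Theorem 13.** *The Pairs instances form a solvable semilinear class on which no well-formed sketch with grammar features has bounded width.*

*Proof.* Suppose there is one. The polynomials of Lemma 12 become polynomials in $n$, so their signs are constant for large $n$. Since $\mu=1$, the instances with $n$ and $n+1$ objects then have plans with the same first move. But every plan begins with *even* if the number of objects is even, and with *odd* otherwise. ∎

### 5.3 Phone Tree

In the Phone Tree domain, $n$ people must be informed. There are two teams, each with its own callers and tickets. The first action hires one team for good, and only its callers and tickets can be used afterwards. The domain then alternates between rest and calling phases, starting with rest:

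- A calling phase is opened by spending a ticket, and it can be closed at any time.
- In a calling phase, a ready caller or a ready informed person can call an uninformed person. That person becomes informed, and neither of the two is ready afterwards.
- In a rest phase, one action makes one caller or informed person ready.

Initially the callers are ready and the people are uninformed. The domain is monadic, and its instances form a semilinear class. It uses the doubling idea of Hopcroft and Pansiot (1979).

Each calling phase at most doubles the number of callers and informed people, and doubling is attainable while enough uninformed people remain. A team with $c$ callers and $j$ tickets can thus inform up to $c(2^j-1)$ people, and no more. If this suffices, there is a plan of length at most $6n$. It has one hiring action, $n$ calls, at most $2n$ actions that restore readiness, and at most $2n$ phase changes.

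For $K\ge1$, the variant with *$K$-letters* offers a slow alternative after hiring. An uninformed person can be informed by $12K$ actions that involve no other object. From the first of these on, that person takes no part in calls. Every instance of the variant is solvable.

**Theorem 14.** *Consider well-formed sketches with piecewise polynomial features.*

*(a) None has bounded width on the class of all solvable Phone Tree instances.*

*(b) If such a sketch $R$ has bounded width on the instances with $K$-letters, then infinitely many of them have an $R$-plan that is at least $K$ times longer than optimal.*

*Proof.* In either case, suppose that $R$ has bounded width, and take $\ell$, $\mu$, and $F$ from Lemma 12. Let $I(\alpha,q,\beta,c)$ be the instance with $n=qc$ people in which team 1 has $c$ callers and $2\alpha$ tickets, and team 2 has one caller and $2\beta$ tickets. For large $\alpha$ and $\beta=2^{\alpha^2}$, consider

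$$I_1=I(\alpha,\ \mu2^{\alpha},\ \beta,\ \mu2^{3\beta}),\qquad I_2=I(\alpha,\ \mu2^{3\alpha},\ \beta,\ \mu2^{\beta}).$$

In $I_1$, team 1 can inform everyone by calls, because $q<2^{2\alpha}$. Team 2 reaches fewer than $2^{2\beta}\le n/2$ people. In $I_2$, team 2 can inform everyone, because $n=\mu^22^{3\alpha+\beta}<2^{2\beta}$. Team 1 reaches fewer than $c2^{2\alpha}\le n/2$ people.

Both instances are solvable, their costs exceed $\ell$ for large $\alpha$, and their count vectors agree modulo $\mu$. On these vectors, each member of $F$ becomes a polynomial in $\alpha,q,\beta,c$. In both families, each of these four quantities outgrows every power of the preceding ones as $\alpha\to\infty$. A nonzero polynomial therefore eventually has the sign of its leading coefficient, where monomials are compared by their degree in $c$, then in $\beta$, $q$, and $\alpha$. This sign is the same in both families.

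By Lemma 12, for every large $\alpha$ the two instances have $R$-plans that hire the same team. In one of them, that team reaches at most half of the people by calls. Without letters this is impossible, which proves (a). With letters, the plan has at least $12K\cdot n/2=6Kn$ actions, while the optimum is at most $6n$. This proves (b). ∎

So Theorem 11 needs its exceptions, both for coverage and for plan length, and no single constant $\kappa$ works for all classes in Theorem 9.

Part (a) also shows that Theorem 9 depends on the decision of DSG to measure width only in $R$-reachable states. Let an initial action choose between Phone Tree and a mode in which anyone can be informed directly. All instances are then solvable, so a loop sketch exists. If every solvable reachable state may serve as an initial state, the proof of (a) applies again, and no well-formed sketch with piecewise polynomial features has bounded width.

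### 5.4 Counters

The algorithm of Theorem 9 verifies its own output. One might hope to verify handwritten sketches too. This is impossible already for the **goal counter sketch** $\{\#g>0\}\mapsto\{\#g{\downarrow}\}$, where $\#g$ is the number of unachieved goal literals. The reason is that moving to the *closest* subgoal ranks the moves by priority, and priorities let Petri nets test for zero (Hack 1976).

Take a two-counter machine that starts with empty counters. Assume that its first instruction is an increment to which it never returns. In the Counters domain for this machine, the instance $P_n$ has $n\ge1$ free tokens and $n$ jobs, and the goal is to finish all jobs. Nullary atoms store the current label. The actions are as follows:

- An increment is one action. It assigns a free token to the counter, finishes a job, and sets the next label.
- A conditional decrement at label $p$ has two options. One action frees a token of the counter, finishes a job, and takes the nonzero branch. Alternatively, one action goes to a new label $p'$, and a second finishes a job and takes the zero branch.
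- The halting label has no actions.
- At the initial label, one more action goes to a label *exit*, where jobs can be finished one at a time.

**Theorem 15.** *Given a monadic domain and a semilinear class of solvable instances, it is undecidable whether the goal counter sketch has width at most 1. It is also undecidable whether it has bounded width.*

*Proof.* The class $\{P_n:n\ge1\}$ is semilinear, and *exit* makes every instance solvable. We show by induction that the $R$-reachable states after $j$ subgoals have $j$ finished jobs and encode the configuration of the machine after $j$ steps.

Let $j<n$. At most $j$ tokens are in use, so there is a free token and an unfinished job $o$. At an increment, or at a decrement of a positive counter, the correct action reaches a subgoal in one step. All other options need two. The closest subgoals thus encode the next configuration, and the subproblem has width 0. At a decrement of an empty counter, only the path through $p'$ is available, and it is the correct one. The chain $(\{p\},\{p'\},\{\mathit{finished}(o)\})$ is admissible, so the width is 1.

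If the machine never halts, the sketch has width at most 1. If it halts after $T$ steps, then $P_{T+1}$ has an $R$-reachable non-goal state without actions, and the width is infinite. Halting is undecidable for two-counter machines (Minsky 1967). ∎

## 6 Related Work

We have shown that solvability alone guarantees a sketch for semilinear classes over monadic domains. To our knowledge, earlier work on **sketches** gives no comparable guarantee. Bonet and Geffner (2021; 2024) develop the theory, DSG write sketches by hand, and Drexler, Seipp, and Geffner (2022) learn them from small instances. Bonet and Geffner (2025) learn policies that terminate by construction, and Stein et al. (2026) address completeness proofs for individual generalized plans. Drexler et al. (2026) ask whether every class with plans of polynomial length has a terminating policy in a language with choice rules. Our setting is narrower, but our sketches need no search and come with bounds on plan quality. Nguyen (2026) shows that the width of a single instance is hard to approximate, whereas Theorem 15 concerns infinite classes.

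Decidable cases of **generalized planning** include one-dimensional problems (Hu and De Giacomo 2011) and qualitative numerical problems (Srivastava et al. 2011; Bonet and Geffner 2020). The former have a single size parameter, and the latter abstract from exact amounts. Semilinear classes have many parameters, whose exact relations can matter. Srivastava, Immerman, and Zilberstein (2012) compute applicability conditions for given plans with simple loops, and our formula for $v$ uses the same kind of loop acceleration. Theorem 9 adds that, in our setting, such loops always suffice. Francès et al. (2019) learn descending weighted sums of features. On the states that satisfy $v$, our $h$ is a piecewise affine function with the same descent property.

From **Petri net theory** we use Theorem 7. The decidability of condition 1 in Theorem 9 is an instance of Leroux's test for the inclusion of a semilinear set in a reachability set. Guttenberg, Raskin, and Esparza (2023) describe how shifted cones approximate monoids from within, which is the geometry behind Lemma 10. Theorem 11 applies that geometry to cost budgets and derives a multiplicative bound on plan length.

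## 7 Conclusions and Future Work

For semilinear classes over monadic domains, one rule and two linear features solve every class whose instances are solvable. They can also come arbitrarily close to $V^*$ on all but a small fraction of the solvable instances, counted up to renaming. The features use linear inequalities and congruences among object counts, which suggests adding these to the feature pools from which sketches are learned.

Several questions remain. We give no bound on the size of the features or on the time needed to find them, and Theorem 11 is proved only as an existence statement. We do not know whether one can decide if a semilinear class has a bounded-width sketch with grammar features alone. Finally, the map of a monadic domain is fixed. Extending the guarantee to families of maps would bring it closer to the handwritten sketches for TPP, Grid, and Driverlog, where navigation is left to the search.

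## Appendix

### A Proof of Lemma 10

The case $\rho=0$ is trivial, so let $\rho\ge1$. The group $\Lambda$ generated by $M$ is a lattice of full rank in the span of $M$. Normalize volume on this span so that $\Lambda$ has covolume 1. Bounded convex sets are Jordan measurable, so for each such set $C$ in the span,

$$|nC\cap\Lambda|=(\operatorname{vol}C+o(1))\,n^\rho. \tag{3}$$

Enumerate $M$ as $p_1,p_2,\dots$, and let $M_j$ be the monoid generated by $p_1,\dots,p_j$. Let $C_j$ be the set of vectors $x$ with $|x|\le1$ in the real cone of $M_j$. These convex sets increase to a bounded convex set $C$ of positive volume, and $\operatorname{vol}C_j\to\operatorname{vol}C$. By (3),

$$|M_{\le n}|\le(\operatorname{vol}C+o(1))\,n^\rho.$$

Take $j$ so large that $p_1,\dots,p_j$ generate $\Lambda$ as a group. Then $M_j$ contains a translate of the set of lattice points in its cone (Khovanskii 1992). To see this, write such a point as $y=\sum_i\lambda_ip_i$ with real $\lambda_i\ge0$. The remainder $y-\sum_i\lfloor\lambda_i\rfloor p_i$ lies in a fixed bounded, hence finite, subset of $\Lambda$. Write each possible remainder as an integer combination of the $p_i$, and let the integer $c$ bound the absolute values of all coefficients used. With $w=c\sum_ip_i$, we have $w+y\in M_j$. Consequently,

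$$|(M_j)_{\le n}|\ \ge\ |(n-|w|)C_j\cap\Lambda|\ =\ (\operatorname{vol}C_j+o(1))\,n^\rho.$$

The two bounds give (i). They give (ii) once $\operatorname{vol}C-\operatorname{vol}C_j<\delta$.

For (iii), the vectors in question lie in $n(C\cap\{g\le\gamma\})\cap\Lambda$. As $\gamma$ decreases to 0, the convex sets $C\cap\{g\le\gamma\}$ decrease to $C\cap\{g=0\}$. This set lies in a proper subspace of the span and has volume 0. Choose $\gamma$ so that the volume is below $\delta$, and apply (3). ∎

### B Proof of Lemma 6

The DSG grammar builds concepts (sets of elements) and roles (sets of pairs), where an element is an object or a constant. It starts from projections of state and goal predicates and from constants. Its constructors are the Boolean operations, quantifiers, role-value maps, inverse, restriction, identity, composition, and transitive closures.

The *kind* of an object is its type, and each constant is a kind of its own. The kind of a pair consists of the kinds of its two elements and whether they are equal. Fix a cell on which $\min(x,3)$ is constant. We claim that, throughout the cell, each concept or role denotes the union of a fixed set of kinds.

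This holds for projections, which depend only on the types of the elements concerned, the global type, and the types present. Each constructor other than the closures decides membership of an element or a pair by quantifying over at most one more element. Whether an element of a given kind exists, equal to or different from two given elements, depends only on $\min(x,3)$. The closures are unions of iterated compositions. The claim follows by induction.

The number of elements or pairs of one kind is $1$, $x_i$, $x_ix_j$, or $x_i(x_i-1)$. So *Count* is a polynomial on the cell and *Empty* is constant. The feature $\mathit{ConceptDist}(C,S,D)$ is the least $j$ for which $C\sqcap\exists S^j.D$ is nonempty. The feature $\mathit{RoleDist}(U,S,T)$ is the least $j$ for which $(U\circ S^j)\sqcap T$ is nonempty. Both are constant on the cell. In $\mathit{SumRoleDist}(U,S,T)$, a pair in $U$ contributes the least $j$ for which it belongs to $T\circ(S^j)^{-1}$. This depends only on its kind, so on the cell the sum is a polynomial or constantly $\infty$. ∎
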